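# The Worst-Case Violation of the Cut-Set Bound by Zero-Delay Edges in Networks of Discrete and Interfering Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network has zero-delay edges if its channels are operated one after another within a time slot and a node may use what it received earlier in the slot. Fong showed that the classical cut-set bound remains valid for such networks when the channels are independent, and left dependent channels open. We study networks built from independent discrete channels and Gaussian media. A medium consists of at most $L$ channels operated in order, each of which may hear the inputs of the earlier ones. All receiver noises are independent. Let $\gamma_L=\frac1\pi\log L+O(1)$ be the norm of triangular truncation on $L\times L$ matrices. We prove that the capacity region lies within $1+\gamma_L^2$ times the classical cut-set bound, for all topologies, gains, powers and demands. No factor below $\gamma_L^2$ is valid, even for one source and one destination. The extremal networks contain deterministic multiple-access channels. For multicast over a Gaussian medium alone, we exhibit a factor of order $\log L$. We also show that every zero-delay code can be emulated with unit delays if each medium is given $L$ times the bandwidth and $\gamma_L^2$ times the power. At equal bandwidth and power, zero-delay edges enlarge the capacity region by a factor of at most $L$. The power factor $\gamma_L^2$ and the rate factor $L$ are both optimal for this class. The case $L=1$ extends network equivalence for independent channels to zero-delay edges.

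## I. Introduction

This paper concerns slotted communication over networks in which some propagation delays are negligible. In the classical model, what a node transmits in a slot depends only on its messages and on what it received in earlier slots, and the capacity region lies within the cut-set bound [2, Ch. 18]. In the edge-delay model of Fong [1], the channels are operated in a fixed order within each slot, and the output of an earlier edge may be used to encode the input of a later one. Such *zero-delay edges* do not invalidate the cut-set bound if the channels are independent [1]. With dependent channels they can.

The basic form of dependence in a wireless network is superposition: a transmission is heard by the relay that forwards it, and also by the receivers further along. We ask by what factor zero-delay edges can exceed the classical cut-set bound in the presence of superposition.

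### A. Two Motivating Examples

*1) A relay without delay.* A source, a relay and a destination are connected by
$$Y_2=\tfrac12X_1+Z_2,\qquad Y_3=X_1+X_2+Z_3 .$$
The noises are independent and standard Gaussian, and the powers of $X_1$ and $X_2$ are $4$ and $1/2$. If the relay sends $X_2=Y_2/2$ in the same slot, the destination sees a signal-to-noise ratio of $5$, so the rate $\frac12\log 6$ is achievable. The classical cut-set bound is
$$\max_{0\le r\le1}\ \tfrac12\log\min\{6-5r^2,\ 5.5+2\sqrt2\,r\}<\tfrac12\log6 .$$
This effect was found by El Gamal, Hassanpour and Mammen [3]. The violation here is slight.

*2) A dyadic network.* Node $0$ multicasts to nodes $1,\dots,2^k-1$. Node $t$ hears, in noise, the average of the inputs of the $\nu(t)$ nodes just before it, where $\nu(t)$ is the largest power of two dividing $t$. With zero-delay edges and vector symbols, one codeword can pass through all the nodes within a slot, and every node receives it coherently.

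In the classical cut-set bound, identical inputs are useless, because the bound conditions on the inputs of the receiving side. The two halves of each dyadic interval must send different signals, and the $k$ scales compete for power. Section VI shows that the resulting violation can be made arbitrarily close to a factor of $k/4$. So no universal constant restores the cut-set bound.

### B. Networks with Interfering Gaussian Channels

We consider networks made of independent discrete channels, as in [1], together with *Gaussian media*. A medium is a group of $L$ dependent channels, called its *stages*. The output of a stage is an arbitrary linear combination of the inputs of that stage and of the earlier stages, plus independent Gaussian noise. The first example is a medium with two stages. Nodes may have many antennas, and the network may contain cycles, including feedback within a slot. The demands are arbitrary, so multimessage multicast and multiple unicast are both covered.

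### C. Main Contribution and Related Work

Let $\gamma_L$ be the largest factor by which the operator norm of an $L\times L$ matrix can grow when its entries above the diagonal are set to zero. Our main result (Theorems 1 and 2) is that the worst-case factor by which these networks exceed the classical cut-set bound lies between
$$\gamma_L^2\quad\text{and}\quad\gamma_L^2+1 .$$
It is therefore asymptotic to $(\log L)^2/\pi^2$. The lower bound uses discrete channels alongside the medium. For purely Gaussian networks we prove the weaker lower bound $\frac14\lfloor\log_2(L+1)\rfloor$ (Theorem 3).

We then compare the zero-delay capacity region with the classical capacity region itself (Theorem 4). When the media may be given extra bandwidth, the worst-case power cost of removing all zero-delay edges is exactly the factor $\gamma_L^2$. At equal bandwidth and power, the worst-case rate cost is exactly the factor $L$. The case $L=1$ answers the question in [1] of extending network equivalence [9] to zero-delay edges.

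Outer bounds that remain valid with zero delay were developed in [3], by Baik and Chung [4], by Fong and Yeung [5], and by Kramer [6]. They replace the classical expression by a causally conditioned one, or by one involving code functions. Kramer also gave an additive gap between his bound and quantize-forward rates for Gaussian multicast. Classes of networks in which zero delay does not help appear in [1] and [7], and Effros [8] treated positive delays. We know of no earlier determination of the worst-case multiplicative violation of the classical bound. The closest analogue is the theorem of Pinsker and Ebert that feedback at most doubles the capacity of a point-to-point Gaussian channel; see [10].

The facts that we use about $\gamma_L$ are classical [11]–[15]. Triangular factorizations of the all-ones triangular matrix are used in differential privacy to release running sums [16], [17], and our emulation applies the same device to a superposition of signals. Its interleaving step follows the idea of [8], [9]. The dyadic network has the shape of a Fenwick tree [18]. The example showing that the factor $L$ is optimal combines instantaneous neutralization [19] with a genie argument of the kind used in [20].

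### D. Paper Outline

Section II fixes the notation. Section III gives the model and states the outer bound, which is proved in Section IV. Section V constructs the extremal networks, and Section VI treats purely Gaussian networks. Section VII contains the emulation theorem. Section VIII concludes.

## II. Notation

Logarithms are natural unless a base is shown. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The identity matrix is $\mathbf I$, and $\circ$ is the entrywise product. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. All vectors and matrices are real.

Let $\Delta$ be the $L\times L$ matrix with $\Delta_{ji}=1$ for $i\le j$ and $\Delta_{ji}=0$ otherwise, and define
$$\gamma_L\triangleq\max_{\|M\|\le1}\|\Delta\circ M\| .\tag{1}$$
The factorization theorem for Schur multipliers, due to Grothendieck and Haagerup (see [12], and [15] for the real form), states that
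$$\gamma_L=\min\Big\{\max_j\|a_j\|\cdot\max_i\|b_i\|\ :\ \langle a_j,b_i\rangle=\Delta_{ji}\text{ for all }i,j\Big\},\tag{2}$$
where the vectors lie in a Euclidean space of any finite dimension.

If $V$ is a random vector in $\mathbb R^d$ and $Z\sim\mathcal N(0,\mathbf I)$ has the same dimension, the non-negativity of relative entropy gives
$$h(V)-h(Z)\le\tfrac12\big(\mathrm E\|V\|^2-d\big).\tag{3}$$
In particular, $h(D+Z)-h(Z)\le\frac12\mathrm E\|D\|^2$ when $D$ is independent of $Z$.

## III. Networks Consisting of Discrete Channels and Gaussian Media

Let $\mathcal I$ be a finite set of nodes. Every channel input and every channel output belongs to one node. An edge in the sense of [1] is an input at its tail together with an output at its head. For $T\subseteq\mathcal I$, the subscript $T$ selects the inputs or outputs that belong to nodes in $T$.

**Definition 1.** A *discrete channel* is a conditional distribution $q(y|x)$, where $x$ and $y$ are tuples of inputs and outputs with finite alphabets. An *$L$-stage Gaussian medium* is given by
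$$Y=GX+Z,\qquad Z\sim\mathcal N(0,\mathbf I).\tag{4}$$
Each scalar input $f$ and each scalar output $e$ is assigned a stage $\sigma(f),\sigma(e)\in\{1,\dots,L\}$, and
$$G_{ef}=0\quad\text{whenever }\sigma(f)>\sigma(e).\tag{5}$$
Stages may be empty. We write $X_t,Y_t,Z_t$ for the parts in stage $t$, and $X_{\le t}$, $Y_{<t}$ for the parts in the indicated ranges of stages.

**Definition 2.** An *$L$-stage network* consists of the following.

1. Finitely many discrete channels and $L$-stage Gaussian media. Their noises are mutually independent and independent across time slots.
2. An *operation sequence*. This is an ordering of all the discrete channels and all the stages, in which the stages of each medium appear in increasing order. Its terms are called *steps*. In each step, the inputs of the step are transmitted and then its outputs are received.
3. A *power set* $\mathcal S$. This is a nonempty compact convex set of non-negative vectors indexed by the Gaussian inputs, closed under decreasing coordinates.

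Per-edge, per-node and total power constraints, and any combination of them, define power sets.

**Definition 3.** A *demand* is a finite family of independent uniform messages $W_\ell\in\mathcal W_\ell$. Each originates at one node and is wanted by a set of nodes.

In a *zero-delay code* of length $n$, each input in slot $k$ is a function of its node's messages and of the outputs received by that node in earlier slots or in earlier steps of slot $k$. In a *unit-delay code*, only outputs from earlier slots may be used. In both cases we require
$$\Big(\frac1n\sum_{k=1}^nX_f(k)^2\Big)_f\in\mathcal S\quad\text{with probability one},$$
and each node decodes from its own messages and outputs. The error probability $P_{\rm err}$ is the probability that some wanted message is decoded incorrectly.

**Definition 4.** A non-negative rate tuple $(R_\ell)$ is *achievable* if there are codes with $P_{\rm err}\to0$ and $\liminf_n\frac1n\log|\mathcal W_\ell|\ge R_\ell$ for all $\ell$. The sets of tuples achievable by zero-delay codes and by unit-delay codes are denoted by $\mathcal C$ and $\mathcal C^{\mathbf 1}$.

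A feasible delay profile in the sense of [1] allows a subset of the dependences permitted to zero-delay codes. Its capacity region therefore lies between $\mathcal C^{\mathbf 1}$ and $\mathcal C$.

**Definition 5.** Let $R(T)$ be the total rate of the messages that originate in $T$ and are wanted by some node in $T^c$. The *classical cut-set bound* is
$$\mathcal R\triangleq\bigcup_{p_X}\Big\{(R_\ell)\ge0:\ R(T)\le I(X_T;Y_{T^c}|X_{T^c})\text{ for all }T\subseteq\mathcal I\Big\}.\tag{6}$$
Here $X$ and $Y$ collect all the inputs and outputs of one slot, and $X$ is independent of the noises. The union is over all joint input distributions with $(\mathrm EX_f^2)_f\in\mathcal S$.

The classical theorem [2] says that $\mathcal C^{\mathbf 1}\subseteq\mathcal R$. The next proposition collects known facts about $\gamma_L$ [11]–[14], [16]. We include the short proof.

**Proposition 1.** *(i) There are vectors $a_j,b_i\in\mathbb R^L$, $1\le i,j\le L$, with*
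$$\langle a_j,b_i\rangle=\Delta_{ji},\qquad\|a_j\|\le\gamma_L,\qquad\|b_i\|\le1,\tag{7}$$
*whose coordinates satisfy $a_{j,t}=0$ for $t>j$ and $b_{i,t}=0$ for $t<i$.*

*(ii) We have $1\le\gamma_L^2\le L$ and $\frac1\pi\log L\le\gamma_L\le1+\frac1\pi(1+\log L)$.*

*Proof.* (i) Take optimal vectors in (2) and rescale them to satisfy (7). The $a_j$ are linearly independent because $\Delta$ is invertible. Project each $b_i$ onto their span, and use the Gram–Schmidt basis of $a_1,\dots,a_L$ as coordinates. Then $a_{j,t}=0$ for $t>j$. Since $b_i$ is orthogonal to $a_1,\dots,a_{i-1}$, we also have $b_{i,t}=0$ for $t<i$.

(ii) Taking $M=\mathbf I$ in (1) and the factorization $\Delta=\Delta\cdot\mathbf I$ in (2) gives $1\le\gamma_L^2\le L$. The numbers $c_d=\binom{2d}{d}4^{-d}$ are the coefficients of $(1-z)^{-1/2}$, so the lower triangular Toeplitz matrix $(c_{j-i})$ squares to $\Delta$. Hence $\gamma_L\le\sum_{d<L}c_d^2$, and the upper bound follows from $c_d^2\le1/(\pi d)$ for $d\ge1$.

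The Toeplitz matrix $M_{ji}=1/(\pi(j-i+\frac12))$ has the unimodular symbol $\mathrm ie^{-\mathrm i\theta/2}$ on $(0,2\pi)$, so $\|M\|\le1$. Testing $\Delta\circ M$ on the all-ones vector gives
$$\gamma_L\ge\frac1{\pi L}\sum_{d=0}^{L-1}\frac{L-d}{d+1/2}\ge\frac1\pi\Big(\sum_{d=0}^{L-1}\frac1{d+1/2}-1\Big)\ge\frac{\log L}\pi .\qquad\blacksquare$$

We can now state the outer bound.

**Theorem 1.** *For every $L$-stage network and every demand,*
$$\mathcal C\subseteq(1+\gamma_L^2)\,\mathcal R .$$

**Remark 1.** The factor does not depend on the numbers of nodes, antennas, media or discrete channels. Nor does it depend on the gains, the powers or the operation sequence.

**Remark 2.** When $L=1$ the channels are independent. The cross term in (15) below then vanishes, and the proof gives $\mathcal C\subseteq\mathcal R$, as in [1].

**Remark 3.** The independence of the noises cannot simply be dropped. Suppose that a relay receives $X_1+Z$ and the destination receives $X_2-Z$, with the same $Z$. A zero-delay relay with enough power forwards its observation and delivers $X_1$ without noise. The capacity is infinite, while the classical cut-set bound is finite. This is a Gaussian form of the correlated-noise examples in [1], [5].

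## IV. Proof of Theorem 1

The input distribution induced by a zero-delay code may give a useless value in (6), as the dyadic example shows. We replace it by a Gaussian distribution in which the correlations between stages are damped by the vectors $b_i$. The same replacement works for all cuts.

### A. Using Fano's Inequality to Separate the Channels

Fix a zero-delay code of length $n$ and a set $T$. Let $W'$ be the messages counted in $R(T)$, with alphabet $\mathcal W'$. Let $W''$ be the other messages, which include all those originating in $T^c$. Fano's inequality gives
$$(1-P_{\rm err})\log|\mathcal W'|-\log2\le I\big(W';Y_{T^c}(1),\dots,Y_{T^c}(n)\,\big|\,W''\big).\tag{8}$$

Expand the right side by the chain rule over slots and steps, and write each term as a difference of two entropies. In the first entropy, $W''$ and the earlier outputs of $T^c$ determine all the inputs of $T^c$ up to and including the current step. The second entropy can only decrease if we also condition on the earlier outputs of $T$, and then all the inputs up to and including the current step are determined. Consequently, a discrete channel contributes at most
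$$H\big(Y_{T^c}(k)\,|\,X_{T^c}(k)\big)-H\big(Y_{T^c}(k)\,|\,X(k)\big)$$
in slot $k$, where the variables are those of that channel. Stage $t$ of a medium contributes at most
$$h\big(Y_{T^c,t}(k)\,\big|\,Y_{T^c,<t}(k),X_{T^c,\le t}(k)\big)-h(Z_{T^c,t}),$$
where the variables are those of that medium.

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. From now on, $X,Y,Z$ denote the variables of slot $Q$. Removing $Q$ from the conditioning can only increase the positive terms, and it leaves the negative terms unchanged. For each medium, put
$$\Lambda_T\triangleq\sum_{t=1}^L\Big[h\big(Y_{T^c,t}\,\big|\,Y_{T^c,<t},X_{T^c,\le t}\big)-h(Z_{T^c,t})\Big].$$
With a superscript indicating the channel or medium, we obtain
$$\frac{(1-P_{\rm err})\log|\mathcal W'|-\log2}{n}\le\sum_{c\text{ discrete}}I\big(X^{(c)}_T;Y^{(c)}_{T^c}\big|X^{(c)}_{T^c}\big)+\sum_{c\text{ medium}}\Lambda^{(c)}_T.\tag{9}$$

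By convexity, $(\mathrm EX_f^2)_f\in\mathcal S$. In each medium, $Z_t$ is standard Gaussian and independent of $(X_{\le t},Z_{<t})$, because this holds conditionally on every value of $Q$. The inputs of later stages may depend on $Z_t$.

### B. Using Triangular Truncation to Bound a Gaussian Medium

**Lemma 2.** *Consider a medium (4)–(5). Suppose that $X$ has finite second moments and that $Z_t$ is independent of $(X_{\le t},Z_{<t})$ for every $t$. With the vectors of Proposition 1, define*
$$K_{ff'}\triangleq\mathrm E[X_fX_{f'}]\,\langle b_{\sigma(f)},b_{\sigma(f')}\rangle .\tag{10}$$
*Let $\bar X\sim\mathcal N(0,K)$, and let $\bar Y=G\bar X+\bar Z$ with $\bar Z\sim\mathcal N(0,\mathbf I)$ independent of $\bar X$. Then $\mathrm E\bar X_f^2\le\mathrm EX_f^2$ for all $f$, and for every $T$,*
$$\Lambda_T\le(1+\gamma_L^2)\,I(\bar X_T;\bar Y_{T^c}|\bar X_{T^c}).$$

*Proof.* The matrix $K$ is the Gram matrix of the random vectors $X_fb_{\sigma(f)}$, so it is positive semidefinite. The claim about powers follows from $\|b_i\|\le1$.

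Fix $T$ and delete the outputs that belong to $T$. Let $d$ be the number of remaining outputs, listed in nondecreasing order of stage. We may assume $d\ge1$. We have
$$I(\bar X_T;\bar Y|\bar X_{T^c})=\min_\Gamma\ \tfrac12\log\det\big(\mathbf I+(G-\Gamma)K(G-\Gamma)^\top\big),\tag{11}$$
where $\Gamma$ ranges over the matrices whose nonzero columns correspond to inputs of $T^c$. The minimum is attained when $\Gamma\bar X=\mathrm E[G\bar X|\bar X_{T^c}]$. Fix such a $\Gamma$, and put
$$\Sigma=(G-\Gamma)K(G-\Gamma)^\top,\qquad\lambda=\log\det(\mathbf I+\Sigma).$$
We must show that $2\Lambda_T\le(1+\gamma_L^2)\lambda$. The predictor $\Gamma$ may use inputs of later stages, which are absent from the conditioning in $\Lambda_T$. We first whiten the outputs causally and then truncate the predictor.

*Step 1: Whitening.* By the Cholesky factorization, there is a lower triangular matrix $F$ with positive diagonal such that $F(\mathbf I+\Sigma)F^\top=\mathbf I$. Define $\tau=\operatorname{tr}(F\Sigma F^\top)\ge0$. Taking determinants and traces gives
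$$-\sum_e\log F_{ee}^2=\lambda,\qquad\|F\|_F^2=d-\tau .\tag{12}$$
Let $F^\circ$ be $F$ with its diagonal set to zero. Since $1-x\le-\log x$,
$$\|F^\circ\|_F^2=\sum_e(1-F_{ee}^2)-\tau\le\lambda-\tau .\tag{13}$$

*Step 2: Truncation.* Let $M=F(G-\Gamma)$. Let $M^\Delta$ be obtained from $M$ by setting to zero the entries $(e,f)$ with $\sigma(f)>\sigma(e)$. These entries are already zero in $FG$, by (5) and the triangularity of $F$. Hence $FG-M^\Delta$ is the corresponding truncation of $F\Gamma$. Its row $e$ involves only inputs of $T^c$ in stages up to $\sigma(e)$. Define
$$V\triangleq FY-(FG-M^\Delta)X=M^\Delta X+FZ .$$

Let $F_{[t]}$ be the diagonal block of $F$ for stage $t$. Then $V_t$ equals $F_{[t]}Y_t$ plus a function of $(Y_{<t},X_{T^c,\le t})$. It follows that
$$h(Y_t|Y_{<t},X_{T^c,\le t})\le h(V_t)-\log\det F_{[t]} .$$
Summing over $t$ and using (3) and (12), we get
$$2\Lambda_T\le\lambda+\mathrm E\|V\|^2-d.\tag{14}$$
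Since $\mathrm E\|FZ\|^2=d-\tau$, this reads
$$2\Lambda_T\le(\lambda-\tau)+\mathrm E\|M^\Delta X\|^2+2\,\mathrm E\langle M^\Delta X,FZ\rangle .\tag{15}$$

*Step 3: The signal term.* By (7),
$$(M^\Delta X)_e=\Big\langle a_{\sigma(e)},\ \sum_fM_{ef}X_f\,b_{\sigma(f)}\Big\rangle .$$
The Cauchy–Schwarz inequality and (10) give $\mathrm E(M^\Delta X)_e^2\le\gamma_L^2(MKM^\top)_{ee}$. As $MKM^\top=F\Sigma F^\top$,
$$\mathrm E\|M^\Delta X\|^2\le\gamma_L^2\,\tau .\tag{16}$$

*Step 4: The cross term.* The variable $(M^\Delta X)_e$ is a function of $X_{\le\sigma(e)}$, so it is independent of $Z_e$. The diagonal of $F$ therefore contributes nothing to the cross term. By (13) and (16),
$$\mathrm E\langle M^\Delta X,FZ\rangle=\mathrm E\langle M^\Delta X,F^\circ Z\rangle\le\gamma_L\sqrt{\tau(\lambda-\tau)} .\tag{17}$$
Substituting (16) and (17) into (15), and applying the Cauchy–Schwarz inequality once more, we obtain
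$$2\Lambda_T\le\big(\gamma_L\sqrt\tau+\sqrt{\lambda-\tau}\big)^2\le(1+\gamma_L^2)\lambda .\qquad\blacksquare$$

### C. Passing to the Limit

Let $(R_\ell)\in\mathcal C$, and take a sequence of codes achieving it. Each code gives an input distribution for every discrete channel and a matrix $K$ for every medium. None of these depends on $T$. They range over compact sets, so they all converge along a subsequence.

Let $p_X$ be the product of the limiting discrete distributions and of the centered Gaussian distributions with the limiting covariances. Its power vector lies in $\mathcal S$.

Apply Lemma 2 to every medium in (9), and pass to the limit. The discrete terms are continuous in the input distributions. The Gaussian terms are upper semicontinuous in $K$, because (11) is an infimum of continuous functions. Hence, for every $T$,
$$R(T)\le(1+\gamma_L^2)\sum_cI\big(X^{(c)}_T;Y^{(c)}_{T^c}\big|X^{(c)}_{T^c}\big)=(1+\gamma_L^2)\,I(X_T;Y_{T^c}|X_{T^c}),$$
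where the mutual informations are evaluated under $p_X$. The equality holds because $p_X$ is a product over $c$. This proves Theorem 1. $\blacksquare$

## V. Networks That Approach the Factor $\gamma_L^2$

**Theorem 2.** *Let $L\ge1$ and $0<\rho<\gamma_L^2$. There is an $L$-stage network with one source and one destination such that $\mathcal C\not\subseteq\rho\,\mathcal R$. It consists of one Gaussian medium, under a total power constraint, and $L$ deterministic multiple-access channels.*

By (1), there are a matrix $M$ with $\|M\|\le1$ and a unit vector $v$ such that
$$w\triangleq(\Delta\circ M)v\quad\text{satisfies}\quad\|w\|^2>\rho .$$
We may assume that every $w_j$ is nonzero. To arrange this, perturb $v$ so that it has no zero entry, shrink $M$ slightly, and then perturb the diagonal of $M$. Choose $P>0$ so small that
$$\log(1+P)>\rho P/\|w\|^2 .\tag{18}$$
Let $m$ be a large integer.

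The nodes are $u_1,\dots,u_{L+1}$ and $u'_1,\dots,u'_L$. The source is $u_1$ and the destination is $u_{L+1}$. In stage $j$ of the medium, $u_j$ transmits $X_j\in\mathbb R^m$ and $u'_j$ receives
$$Y_j=\frac1{w_j}\sum_{i\le j}M_{ji}X_i+Z_j .\tag{19}$$
The total power of all the inputs is at most $mP$.

The $j$th discrete channel is an *agreement channel*. It takes $A_j$ from $u_j$ and $A'_j$ from $u'_j$, both in $\{0,1,\dots,J_m\}$, where $J_m$ is specified below. It delivers $A_j$ to $u_{j+1}$ if $A_j=A_j'$, and delivers $0$ otherwise. It can pass a long index, although its output has at most two possible values once either input is known.

The operation sequence is stage 1, agreement channel 1, stage 2, agreement channel 2, and so on.

### A. Achievability with Zero Delay

By the coding theorem for the Gaussian channel, there are codewords $x(1),\dots,x(J_m)\in\mathbb R^m$ with $\|x(a)\|^2\le mP$ and $\frac1m\log J_m\to\frac12\log(1+P)$. Their average error probability $\varepsilon_m$ in standard Gaussian noise tends to zero. Put $x(0)=0$.

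In each slot the source holds an index in $\{1,\dots,J_m\}$, and $u_{j+1}$ holds the output of agreement channel $j$. A node $u_j$ that holds $a$ sends $X_j=v_jx(a)$ and $A_j=a$. Node $u'_j$ decodes $Y_j$ and sends its estimate as $A'_j$. The energy used in a slot is at most $\|v\|^2mP=mP$.

If $u_1,\dots,u_j$ all hold $a$, then (19) becomes $Y_j=x(a)+Z_j$. Hence a uniform source index reaches the destination with probability at least $1-L\varepsilon_m$. The scheme creates a discrete memoryless channel from the source to the destination. By Fano's inequality, an outer code over this channel achieves the rate
$$(1-L\varepsilon_m)\log J_m-\log2=\frac m2\big(\log(1+P)-o(1)\big)\qquad(m\to\infty).\tag{20}$$

### B. Evaluating the Classical Cut-Set Bound

Fix any joint distribution of all the inputs with $\sum_i\mathrm E\|X_i\|^2\le mP$. Define
$$D_j=\sum_{i=1}^LM_{ji}X_i ,$$
where the sum now runs over the whole row. Since $\|M\|\le1$, we have $\sum_j\mathrm E\|D_j\|^2\le mP$. So there is a $j$ with
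$$\mathrm E\|D_j/w_j\|^2\le mP/\|w\|^2 .\tag{21}$$

Take $T^c=\{u'_j,u_{j+1},\dots,u_{L+1}\}$. This set contains the destination and not the source. Its only Gaussian output is $Y_j$, and $X_{T^c}$ includes $X_{j+1},\dots,X_L$. Now
$$Y_j+\frac1{w_j}\sum_{i>j}M_{ji}X_i=\frac{D_j}{w_j}+Z_j .$$
By (3) and (21), it follows that $I(X_T;Y_j|X_{T^c})\le mP/(2\|w\|^2)$.

The other outputs of $T^c$ are those of the agreement channels $j,\dots,L$. Each of these channels has an input in $T^c$: this is $A'_j$ for channel $j$, and $A_i$ for channel $i>j$. Given $X_{T^c}$, each of their outputs takes at most two values. Therefore every $R\in\mathcal R$ satisfies
$$R\le\frac{mP}{2\|w\|^2}+L\log2 .\tag{22}$$
By (18), the rate (20) exceeds $\rho$ times the right side of (22) when $m$ is large. This proves Theorem 2. $\blacksquare$

## VI. Multicast Networks Consisting of a Single Gaussian Medium

The violation remains unbounded when there are no discrete channels.

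**Theorem 3.** *Let $L\ge1$, $k=\lfloor\log_2(L+1)\rfloor$ and $0<\rho<k/4$. There is a single-source multicast network consisting of one $L$-stage Gaussian medium, with vector inputs and equal power constraints at the nodes, such that $\mathcal C\not\subseteq\rho\,\mathcal R$.*

Let $N=2^k$. Node $0$ is the source, and nodes $1,\dots,N-1$ all want its message. For $1\le t<N$, let $\nu(t)$ be the largest power of two dividing $t$, and put
$$I_t^-=\{t-\nu(t),\dots,t-1\},\qquad I_t^+=\{t,\dots,t+\nu(t)-1\}.$$
In stage $t$, node $t-1$ transmits a vector in $\mathbb R^m$ with power at most $mP$. In this section we index that vector by its node and call it $X_{t-1}$. Node $t$ then receives
$$Y_t=\frac1{\nu(t)}\sum_{i\in I_t^-}X_i+Z_t .$$
There are $N-1\le L$ stages. Node $N-1$ has no input, and we put $X_{N-1}=0$. Choose $P>0$ so small that $\log(1+P)>4\rho P/k$.

### A. Achievability with Zero Delay

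The source sends a codeword $x(a)$ from Section V-A. Every other node decodes its observation and, if it has an input, sends the decoded codeword in the same slot. If all the nodes before $t$ send $x(a)$, then $Y_t=x(a)+Z_t$. Hence all the nodes obtain a uniform index $a$ with probability at least $1-L\varepsilon_m$. A random outer code with uniform symbols delivers a common message to all of them at the rate (20).

### B. Evaluating the Classical Cut-Set Bound

Fix an input distribution satisfying the power constraints, and let
$$D_t=\frac1{\nu(t)}\Big(\sum_{i\in I_t^-}X_i-\sum_{i\in I_t^+}X_i\Big).$$
The vectors $(\mathbf 1_{I_t^-}-\mathbf 1_{I_t^+})/\sqrt{2\nu(t)}$ are the Haar vectors in $\mathbb R^N$, and they are orthonormal. Bessel's inequality gives
$$\sum_{t=1}^{N-1}\frac{\nu(t)}2\,\mathrm E\|D_t\|^2\le NmP .$$
Each of the $k$ possible values of $\nu$ contributes $N/2$ to $\sum_t\nu(t)$. So there is a $t$ with $\mathrm E\|D_t\|^2\le4mP/k$.

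Take $T^c=I_t^+$, which does not contain the source. If $s=t+r$ with $0<r<\nu(t)$, then $\nu(s)=\nu(r)\le r$, and so $I_s^-\subseteq T^c$. Given $X_{T^c}$, such a node observes only independent noise. The remaining output $Y_t$ differs from $D_t+Z_t$ by a function of $X_{T^c}$. By (3),
$$I(X_T;Y_{T^c}|X_{T^c})\le\frac m2\cdot\frac{4P}k .$$
Comparing this with (20) for large $m$ proves Theorem 3. $\blacksquare$

## VII. Emulating Zero-Delay Edges with Unit-Delay Edges

The cut-set bound is often loose, especially for multiple unicast. We now compare $\mathcal C$ directly with classical capacity regions.

Given an $L$-stage network, replace each medium by $\beta$ independent copies and leave the discrete channels unchanged. Measure the power of an input by summing over its copies, and require the resulting power vector to lie in $\kappa\mathcal S$. Let $\mathcal C^{\mathbf 1}[\beta,\kappa]$ be the unit-delay capacity region of this network. Thus $\mathcal C^{\mathbf 1}[1,1]=\mathcal C^{\mathbf 1}$.

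**Theorem 4.** *For every $L$-stage network and every demand,*
$$\mathcal C\subseteq\mathcal C^{\mathbf 1}[L,\gamma_L^2]\subseteq L\cdot\mathcal C^{\mathbf 1}.\tag{23}$$
*Moreover, the following hold for every $L$.*

*(i) If $0<\kappa<\gamma_L^2$, some $L$-stage network with one source and one destination has $\mathcal C\not\subseteq\mathcal C^{\mathbf 1}[\beta,\kappa]$ for all $\beta$.*

*(ii) If $0<\rho<L$, some network consisting of one $L$-stage medium, with $L$ unicast messages, has $\mathcal C\not\subseteq\rho\,\mathcal C^{\mathbf 1}$.*

**Remark 4.** For $L=1$, (23) gives $\mathcal C=\mathcal C^{\mathbf 1}$ for networks of independent channels under every demand. Koetter, Effros and Médard [9] proved that the unit-delay capacity region is unchanged when an independent point-to-point discrete memoryless channel is replaced by a bit pipe of the same capacity. Hence a network of such channels has the capacity region of its bit-pipe counterpart under every feasible delay profile and every demand. In [1] this was shown for multimessage multicast.

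### A. Achievability

Fix a zero-delay code of length $n$, and let $\alpha$ be the number of steps in a slot. We run the code on the expanded network with $\beta=L$, spending one real slot on each step. A discrete step uses the discrete channel itself. Stage $t$ of a medium uses copy $t$ of that medium, as follows.

On copy $t$, each input $f$ transmits $\gamma_Lb_{\sigma(f),t}X_f$, where $X_f$ is the symbol prescribed by the original code. The coefficient vanishes if $\sigma(f)>t$, so only available symbols are needed. Every node stores its outputs $Y^{(t)}_e$ from this copy, whose noises we denote by $Z_e^{(t)}$. After copy $j$ has been used, the owner of each output $e$ of stage $j$ computes
$$\hat Y_e=\frac1{\gamma_L}\sum_{t\le j}a_{j,t}Y_e^{(t)}+\sqrt{1-\|a_j\|^2/\gamma_L^2}\ \tilde Z_e ,$$
where $\tilde Z_e$ is a private standard Gaussian variable. It passes $\hat Y_e$ to the original code. By Proposition 1(i) and (5),
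$$\hat Y_e=\sum_fG_{ef}\langle a_j,b_{\sigma(f)}\rangle X_f+\hat Z_e=(GX)_e+\hat Z_e .$$

Here $\hat Z_e$ is a fixed linear combination, with unit variance, of $Z_e^{(1)},\dots,Z_e^{(j)}$ and $\tilde Z_e$. Different outputs and different slots of the original code use disjoint sets of noise variables. So the $\hat Z_e$ are independent standard Gaussian variables, and the original code runs with exactly its original distribution. The energy of each input is multiplied by $\gamma_L^2\|b_{\sigma(f)}\|^2\le\gamma_L^2$. Only outputs of earlier real slots are used.

To recover the rate, interleave $\alpha$ instances with independent messages. Instance $r\in\{1,\dots,\alpha\}$ performs step $g$ of its slot $k$ in real slot
$$\alpha(k-1)+g+r-1 .$$
Different steps use different discrete channels or copies. For a fixed step $g$, different pairs $(k,r)$ give different real slots. Hence there are no conflicts.

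The combined code has length $\alpha n+\alpha-1$, carries $\alpha$ copies of each message set, and has error probability at most $\alpha P_{\rm err}$. Its power vector lies in $\gamma_L^2\mathcal S$, because $\mathcal S$ is convex and closed under decreasing coordinates. The private variables can be fixed at a realization that preserves the almost sure power constraint and does not increase the error probability. Intermediate lengths are obtained by adding idle slots. This proves the first inclusion in (23).

For the second inclusion, observe that $L$ slots of the original network supply $L$ copies of every medium and at least one use of every discrete channel. A unit-delay code of length $n$ for the expanded network therefore gives a unit-delay code of length $Ln$ for the original network. Its power vector lies in $(\gamma_L^2/L)\mathcal S$, which is contained in $\mathcal S$ by Proposition 1(ii).

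### B. Converse

*Proof of (i).* Use the network of Section V with $\rho=\kappa$. Taking $\beta$ copies of the medium only replaces the dimension $m$ by $\beta m$. The derivation of (22) used the total power and not the dimension. So every rate in $\mathcal C^{\mathbf 1}[\beta,\kappa]$ is at most $\kappa mP/(2\|w\|^2)+L\log2$, for every $\beta$. By (18), this is less than (20) for large $m$.

*Proof of (ii).* For $1\le j\le L$, node $u_j$ has a message $W_j$ for node $u'_j$. It has no outputs and has one scalar input $X_j$, in stage $j$. For $j<L$, node $u'_j$ has a scalar input $X'_j$, in stage $j+1$. Every input has power $P>3$. In stage $j$, node $u'_j$ receives
$$Y_j=\sum_{i\le j}X_i+\sum_{i<j}X'_i+Z_j .$$
For $j\ge2$, put $D_j=Z_j-Z_{j-1}$. Then
$$Y_j=Y_{j-1}+X'_{j-1}+X_j+D_j .\tag{24}$$

With zero delay, let $u'_j$ send $X'_j=-Y_j$. By (24), each pair $(u_j,u'_j)$ sees a Gaussian channel with no interference and with noise variance at most $2$. Let each $u_j$ use codewords of power $P-3$. Node $u'_j$ falls silent if it would otherwise exceed its energy budget, and by the law of large numbers this has vanishing probability. Hence $\mathcal C$ contains a tuple with sum rate
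$$\frac L2\log\frac{P-1}2 .\tag{25}$$

Now take a unit-delay code. Give an observer the sequence $Y_L^n$ and all the differences $D^n=(D_2^n,\dots,D_L^n)$. Suppose that the observer knows $Y_j^n$. It runs the decoder of $u'_j$ to obtain $W_j$, and hence $X_j^n$. If $j\ge2$, it then recovers $Y_{j-1}^n$ from (24), one slot at a time. This is possible because $X'_{j-1}(k)$ is a function of $Y_{j-1}(1),\dots,Y_{j-1}(k-1)$.

The observer therefore recovers all the messages $W$ whenever the code makes no error. The differences are independent of $W$, so Fano's inequality gives
$$(1-P_{\rm err})\sum_j\log|\mathcal W_j|-\log2\le I(W;Y_L^n|D^n)\le\sum_{k=1}^n\Big[h\big(Y_L(k)\big)-h\big(Z_L(k)\,|\,D(k)\big)\Big].$$
For the last inequality, we conditioned the subtracted entropies on the noises of all earlier slots. Together with $W$, these determine the inputs of slot $k$.

Given the differences, $Z_L$ has variance $1/L$. The average power of $Y_L$ is at most $1+(2L-1)^2P$. Every tuple in $\mathcal C^{\mathbf 1}$ thus has sum rate at most
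$$\tfrac12\log\Big(L\big(1+(2L-1)^2P\big)\Big).\tag{26}$$
The ratio of (25) to (26) tends to $L$ as $P\to\infty$. This completes the proof of Theorem 4. $\blacksquare$

## VIII. Concluding Remarks

For networks of independent discrete channels and $L$-stage Gaussian media with independent noises, the worst-case factor by which zero-delay edges exceed the classical cut-set bound is $\gamma_L^2$, up to an additive error of at most one. Both bounds come from the same difference between the two models. The classical bound lets the receiving side of a cut predict its observations from all its inputs, while causality within a slot allows only the inputs sent so far. The cost of this restriction is the norm of triangular truncation. The same constant $\gamma_L^2$ is the exact worst-case power cost of removing zero-delay edges when the media may be given extra bandwidth.

Two questions are left open. The first is the exact worst-case factor in the interval $[\gamma_L^2,\gamma_L^2+1]$ for $L\ge2$. The second concerns purely Gaussian networks, for which Theorems 1 and 3 place the factor between the orders $\log L$ and $(\log L)^2$. The construction of Section V relies on agreement channels, and we do not know whether they can be dispensed with.
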